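# A short proof that the linear mixed model likelihood is asymptotically unimodal

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear mixed model (LMM) is usually fitted by climbing its likelihood in a single variance ratio, which finds the maximum provided there is only one peak. Guan and Levy argued that at a stationary point the rescaled second derivative equals $-V+\epsilon_n$, where $V>0$ and the error $\epsilon_n$ has mean and variance $O(1/n)$, and concluded that the likelihood is asymptotically unimodal. We give a short proof. One regression identity bounds the error at all stationary points by a single Kolmogorov distance, which eigenvalue interlacing and Doob's inequality show to be small. No matrix calculus or central limit theorem is needed. Unlike the original argument, the proof allows for the dependence of stationary points on the data. We make explicit the lower bound on $V$ that the theorem uses tacitly, and show that positivity alone is not enough. The conjectured version for the restricted likelihood follows as a special case.

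## 1 Introduction

Genetic association studies rely on the LMM to absorb relatedness among samples, and a single study may fit the model millions of times. Methods such as EMMA (Kang et al., 2008) and IDUL (Guan and Levy, 2024) reduce each fit to a search over one variance ratio $\eta$. In finite samples the likelihood can have several local maxima (Gross et al., 2012), so it matters whether a local search can be trusted in large samples.

One line of earlier work studies the estimator. Jiang (1996) and Bonnet et al. (2015) proved consistency and asymptotic normality. Dicker and Erdogdu (2017) obtained finite-sample bounds from a uniform Hanson-Wright inequality, proved by chaining. Steinsaltz et al. (2018) rewrote the score in terms of the spectrum to study bias and variance.

Another line studies the shape of the likelihood. Theorem 3 of Guan and Levy (2024), the work closest to this paper, asserts that the log-likelihood is asymptotically strictly concave at its stationary points. Their proof, the only one we know of, expands the second derivative into ratios of matrix quadratic forms. It then treats the pieces separately, using Beta moments, Lyapunov's central limit theorem, and comparison with an $F$ distribution. It also treats the weighted squared residuals as independent $\chi^2_1$ variables. That describes the errors at the true parameters, but not the residuals at a stationary point selected by the data.

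In this paper we replace those separate estimates by one deterministic inequality. Changing $\eta$ reweights the data by an *affine* function of $1/(1+\eta x)$, where $x$ is an eigenvalue, and an affine reweighting does not change the mean of a regression residual. This controls every stationary point without locating any of them.

## 2 Results

### 2.1 The model and the contrasts

Let
$$\mathbf y\sim \mathrm{MVN}_n\big(\mathbf X\boldsymbol\beta,\ \sigma^2(\mathbf I+\eta_0\mathbf G)\big),$$
where $\mathbf X$ has full column rank $c<n$ and $\eta_0\ge0$ is the true ratio. The known symmetric matrix $\mathbf G$ has eigenvalues $0\le d_1\le\dots\le d_n$, not all equal. Put $m=n-c$.

Choose an $n\times m$ matrix $\mathbf A$ with orthonormal columns such that $\mathbf A^t\mathbf X=0$ and $\mathbf A^t\mathbf G\mathbf A$ is diagonal, with entries $\lambda_1\le\dots\le\lambda_m$. The contrasts $\mathbf z=\mathbf A^t\mathbf y$ (Patterson and Thompson, 1971) satisfy
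$$z_k=\sigma(1+\eta_0\lambda_k)^{1/2}\xi_k,\qquad \xi_1,\dots,\xi_m\ \text{independent } N(0,1).$$
For $\eta>0$ and $x\in J=[d_1,d_n]$, define
$$h(x)=\frac1{1+\eta x},\qquad \omega=h(d_1)-h(d_n)\in(0,1).$$
Write $h_0$ and $\omega_0$ for the same expressions at $\eta_0$. Let $f(\eta)$ be the log-likelihood maximized over $\boldsymbol\beta$ and $\sigma^2$. A *stationary point* is any $\eta>0$ with $f'(\eta)=0$.

### 2.2 Three distributions on the spectrum

We use three probability distributions on $J$:

- $\mu$ puts mass $1/n$ at each $d_i$;
- $w$ puts mass proportional to $z_k^2h(\lambda_k)$ at each $\lambda_k$;
- $\pi$ puts mass proportional to $\xi_k^2$ at each $\lambda_k$.

Only $w$ depends on $\eta$, and $w=\pi$ at $\eta=\eta_0$. Write $\mu[\psi]$ for the mean of a function $\psi$ under $\mu$, and set
$$V=\mathrm{Var}_\mu(h),\qquad \epsilon_n=2\big(V-\mathrm{Var}_w(h)\big).$$
These are the quantities of Guan and Levy in different notation. Clearly $0<V<1$.

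Let $\mathrm{dist}$ denote the Kolmogorov distance, the largest gap between two distribution functions, and put $\Delta=\mathrm{dist}(\mu,\pi)$. We show (Methods) that at every stationary point
$$f''(\eta)=\frac n{2\eta^2}\,[-V+\epsilon_n],\qquad |\epsilon_n|\le2\omega^2\Delta. \tag{1}$$
The variable $\Delta$ does not involve $\eta$. For fixed $c$ it is at most of order $n^{-1/2}$, whatever $\mathbf G$, $\mathbf X$ and $\eta_0$ may be.

### 2.3 Asymptotic unimodality

To read a sign from (1), one needs $V$ not to vanish as fast as the error. Let $I\subset(0,\infty)$ be an interval, and suppose that for some $v>0$
$$V\ge v\,\omega^2\quad\text{for all }\eta\in I. \tag{2}$$
Since $\omega<1$, this is weaker than $V\ge v$.

If $\Delta<v/2$, then by (1) the derivative $f'$ crosses zero strictly downward at each of its zeros in $I$. Two consecutive zeros cannot both be downward crossings, so there is at most one. Thus on $I$ the likelihood is either monotone or rises to a single peak and then falls.

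For fixed $c$, the exceptional probability is $O(n^{-2}v^{-4})$. It tends to zero even if $v$ depends on $n$, provided $\sqrt n\,v\to\infty$. For fixed $v$ it is summable, so by the Borel-Cantelli lemma, with probability one, unimodality holds for all large $n$.

### 2.4 The lower bound on $V$

Positivity of $V$ alone does not give the sign. Take $\mathbf G=\mathrm{diag}(\tfrac12,1,\dots,1,2)$, and let $\mathbf X$ consist of the first and last coordinate vectors. Every $\lambda_k$ equals 1, and formula (3) below becomes
$$f(\eta)=\text{const}+\tfrac12\log\frac{(1+\eta)^2}{(1+\eta/2)(1+2\eta)}.$$
Hence $f'(1)=0$ and $f''(1)=1/36>0$ almost surely, for every $n\ge3$. Any correct form of the theorem therefore needs a condition that excludes such cases.

Condition (2) is easy to check. Let $s^2$ be the variance of the $d_i$. The identity $h(x)-h(x')=\eta(x'-x)h(x)h(x')$ gives
$$\frac{\sqrt V}{\omega}\ \ge\ \frac{s}{d_n-d_1}\cdot\frac{1+\eta d_1}{1+\eta d_n}.$$
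Suppose $s/(d_n-d_1)$ stays away from zero. Then (2) holds with a fixed $v$ on all of $(0,\infty)$ if $d_n/d_1$ is bounded, and on any bounded interval if $d_n$ is bounded.

Outlying eigenvalues are also allowed. If fixed positive fractions of the $d_i$ lie below and above some fixed interval of positive length, then $V$ stays away from zero on each compact subset of $(0,\infty)$.

## 3 Discussion

Proposition 1, Lemma 2 and parts (a) and (b) of Theorem 3 below replace the original proof. Their inputs are interlacing, Doob's inequality and integration by parts. Part (c) goes further and bounds the mean of the error at a data-dependent stationary point.

Several ingredients are borrowed. The spectral form (3) of the likelihood is standard (Crainiceanu and Ruppert, 2004; Kang et al., 2008). The derivative formulas, and the reading of the curvature as a comparison between a variance and a randomly weighted variance, are in Guan and Levy (2024); we rederive them in a few lines. Inequality (5) is the integration by parts behind Koksma's inequality. Comparing spectral distributions through interlacing, and through partial sums of squared coordinates, is familiar in random matrix theory (Bai and Silverstein, 2010). Our contribution is the use of the affine reweighting to replace $w$ by $\pi$ exactly.

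The interval $I$ matters in practice. Suppose the null space of $\mathbf G$ is spanned by the intercept column of $\mathbf X$, as is typical for a centered relatedness matrix. Then all $\lambda_k$ are positive, and (3) gives $f(\eta)=\frac12\log\eta+O(1)$ as $\eta\to\infty$. Any peak is then followed by a valley, so the search must be confined to a bounded interval. This is an instance of the nonexistence of the maximum likelihood estimate characterized by Demidenko and Massam (1999).

## 4 Methods

### 4.1 The likelihood and its derivatives

Put $\boldsymbol\Sigma=\mathbf I+\eta\mathbf G$. The possible residuals $\mathbf e=\mathbf y-\mathbf X\boldsymbol\beta$ are exactly the solutions of $\mathbf A^t\mathbf e=\mathbf z$. The least value of $\mathbf e^t\boldsymbol\Sigma^{-1}\mathbf e$ among them is $\mathbf z^t(\mathbf A^t\boldsymbol\Sigma\mathbf A)^{-1}\mathbf z=\sum_kz_k^2h(\lambda_k)$. Maximizing over $\sigma^2$ gives
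$$f(\eta)=\text{const}+\frac12\sum_{i=1}^n\log h(d_i)-\frac n2\log\sum_{k=1}^mz_k^2h(\lambda_k). \tag{3}$$

**Proposition 1.** *For all $\eta>0$,*
$$f'(\eta)=\frac n{2\eta}\,(\mu-w)[h]. \tag{4}$$
*At a stationary point, $f''(\eta)=\frac n{2\eta^2}[-V+\epsilon_n]$.*

This and the next two statements are proved in the Appendices.

### 4.2 The Kolmogorov distance

Let $\mathrm{TV}(\psi)=\int_J|\psi'(x)|\,dx$. For probability distributions $\alpha,\alpha'$ on $J$ and smooth $\psi$, integration by parts gives
$$\big|(\alpha-\alpha')[\psi]\big|\le \mathrm{dist}(\alpha,\alpha')\,\mathrm{TV}(\psi). \tag{5}$$
If $\gamma\in h(J)$, then $\mathrm{TV}((h-\gamma)^2)=(h(d_1)-\gamma)^2+(\gamma-h(d_n))^2\le\omega^2$, because $h$ is monotone. Therefore
$$\big|(\mu-\pi)[(h-\gamma)^2]\big|\le\omega^2\Delta\qquad\text{for all }\gamma\in h(J). \tag{6}$$

**Lemma 2.** *Let $\delta_n=c/n+5/\sqrt{n-c}$. Then*
$$\mathrm{dist}(\mu,E\pi)\le c/n,\qquad (E\Delta^4)^{1/4}\le\delta_n.$$

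### 4.3 Local concavity at stationary points

Let $I\subset(0,\infty)$ be an interval, possibly the whole half-line, and let $\hat\eta$ be any measurable choice of a stationary point in $I$. Put $\hat\epsilon=\epsilon_n(\hat\eta)$, with $\hat\epsilon=0$ if $I$ contains no stationary point.

**Theorem 3.**

*(a) (Variance and sign.) Both relations in (1) hold at all stationary points simultaneously. Hence $E\hat\epsilon^2\le4\delta_n^2$. For every $v>0$, with probability at least $1-(2\delta_n/v)^4$, we have $f''<0$ at every stationary point at which $V\ge v\omega^2$.*

*(b) (Moments at the true value.) If $\eta_0>0$, then*
$$|E\epsilon_n(\eta_0)|\le 2c/n+2\delta_n^2,\qquad E\epsilon_n(\eta_0)^2\le16\delta_n^2.$$

*(c) (Mean at the fitted value.) Suppose that (2) holds, and that either $\eta_0=0$ or $[\eta_0/2,2\eta_0]\subset I$. Then*
$$|E\hat\epsilon|\le 2c/n+C_v\delta_n^2,$$
*where $C_v$ depends only on $v$.*

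For fixed $c$ we have $\delta_n^2=O(1/n)$. So for fixed $c$ and $v$ the error has mean and variance $O(1/n)$, whether it is evaluated at the true value or at the fitted one, and $f''<0$ at every stationary point in $I$ asymptotically almost surely. This is Theorem 3 of Guan and Levy, with its lower bound on $V$ made explicit.

### 4.4 The restricted likelihood

Guan and Levy left the restricted (REML) analogue as a conjecture, stated as their Corollary 4.

**Corollary 4.** *If $\lambda_1<\lambda_m$, then Theorem 3 holds for the restricted log-likelihood, with $n$, $c$ and $(d_i)$ replaced by $m$, $0$ and $(\lambda_k)$.*

Indeed, the restricted likelihood is the ordinary likelihood of $\mathbf z$, which follows our model with matrix $\mathrm{diag}(\lambda_k)$ and no fixed effects. The resulting $V$ is the variance of the $m$ numbers $h(\lambda_k)$. It agrees with the conjectured one, because their matrix $\mathbf H^{-1}\mathbf P$ is a rotation of $\mathbf A(\mathbf A^t\boldsymbol\Sigma\mathbf A)^{-1}\mathbf A^t$, whose nonzero eigenvalues are the $h(\lambda_k)$.

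## 5 Appendices

### 5.1 Proof of Proposition 1

Apply the rule $\eta\,\partial_\eta h=h^2-h$ to (3). This gives $\eta f'=\frac n2(\mu[h-1]-w[h-1])$, which is (4). Since $w[h]=\sum z_k^2h(\lambda_k)^2\big/\sum z_k^2h(\lambda_k)$, the same rule gives
$$\eta\,\partial_\eta\,\mu[h]=\mu[h^2]-\mu[h],\qquad \eta\,\partial_\eta\,w[h]=2w[h^2]-w[h]^2-w[h].$$
At a stationary point $\mu[h]=w[h]$, and subtraction yields
$$\frac{2\eta^2}nf''=V-2\mathrm{Var}_w(h)=-V+\epsilon_n.\qquad\square$$

### 5.2 Proof of Lemma 2

By symmetry, $E\pi$ puts mass $1/m$ at each $\lambda_k$. As $\mathbf A$ has orthonormal columns, the interlacing theorem (Horn and Johnson, 2013, Section 4.3) gives $d_k\le\lambda_k\le d_{k+c}$. So if exactly $j$ of the $\lambda_k$ are at most $x$, then between $j$ and $j+c$ of the $d_i$ are. Since $j/m$ also lies in $[j/n,(j+c)/n]$, we get $\mathrm{dist}(\mu,E\pi)\le c/n$.

Let $T=\sum_k\xi_k^2$, $S_j=\sum_{k\le j}(\xi_k^2-1)$ and $M=\mathrm{dist}(\pi,E\pi)$. Then
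$$TM\le\max_j\Big|S_j-\frac jmS_m\Big|\le2\max_j|S_j|.$$
The length and direction of a standard normal vector are independent, so $T$ and $M$ are independent. Doob's inequality for the martingale $S_j$ states that $E\max_jS_j^4\le(4/3)^4ES_m^4$ (Durrett, 2019, Section 4.4). The moments of $\chi_m^2$ now give
$$EM^4\le\Big(\frac83\Big)^4\frac{ES_m^4}{ET^4}=\Big(\frac83\Big)^4\frac{12m(m+4)}{m(m+2)(m+4)(m+6)}\le\frac{5^4}{m^2}.$$
The claim follows from $\Delta\le c/n+M$. $\square$

### 5.3 Proof of Theorem 3

**Part (a).** The density of $w$ with respect to $\pi$ is
$$r=\frac{h/h_0}{\pi[h/h_0]},\qquad\text{where}\quad \frac h{h_0}=\frac{\eta_0}\eta+\Big(1-\frac{\eta_0}\eta\Big)h. \tag{7}$$
Thus $r$ is affine in $h$.

Choose $\gamma\in h(J)$ so that $q=(h-\gamma)^2$ satisfies $\mathrm{Cov}_\pi(q,h)=0$. Such a $\gamma$ exists by continuity. For $\gamma=\min h$, the function $q$ increases with $h$ and the covariance is nonnegative; for $\gamma=\max h$, it decreases with $h$ and the covariance is nonpositive. By (7) we also have $\mathrm{Cov}_\pi(q,r)=0$, that is, $w[q]=\pi[q]$.

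At a stationary point $\mu[h]=w[h]$, so
$$\tfrac12\epsilon_n=(\mu-w)[h^2]=(\mu-w)[q]=(\mu-\pi)[q]. \tag{8}$$
Now (6) gives $|\epsilon_n|\le2\omega^2\Delta$, which with Proposition 1 proves (1). Lemma 2 gives $E\hat\epsilon^2\le4\delta_n^2$. The sign assertion holds whenever $\Delta<v/2$, and $P(\Delta\ge v/2)\le(2\delta_n/v)^4$ by Markov's inequality.

**Part (b).** At $\eta_0$ we have $w=\pi$, so
$$\tfrac12\epsilon_n(\eta_0)=(\mu-\pi)\big[(h_0-\mu[h_0])^2\big]+\big((\mu-\pi)[h_0]\big)^2.$$
By (5) and Lemma 2, the first term has absolute value at most $\Delta$, and its mean has absolute value at most $c/n$. The second term is at most $\Delta^2\le\Delta$. Both bounds follow.

**Part (c).** We compare (8) with a version that has a nonrandom integrand. As in part (a), choose $\gamma_0\in h_0(J)$ so that $q_0=(h_0-\gamma_0)^2$ satisfies $\mathrm{Cov}_\mu(q_0,h_0)=0$. Put $L=2(\mu-\pi)[q_0]$. Then $|L|\le2\omega_0^2\Delta$ and $|EL|\le2c/n$, so it suffices to prove
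$$\hat\epsilon-L=O(\Delta^2).$$
Here and below the implied constants are nonrandom and depend only on $v$. Since $|\hat\epsilon-L|\le4\Delta$, we may assume $\Delta\le v/4$.

*The density is close to one.* Consider any $\eta\in I$ with $(\eta-\eta_0)f'(\eta)\ge0$. By (7), $r=1+\kappa(h-\pi[h])$, where $\kappa$ has the sign of $\eta-\eta_0$. So (4) reads
$$\frac{2\eta}nf'(\eta)=(\mu-\pi)[h]-\kappa\,\mathrm{Var}_\pi(h),$$
and the sign condition and (5) give $|\kappa|\mathrm{Var}_\pi(h)\le\omega\Delta$. Taking $\gamma=\pi[h]$ in (6) gives $\mathrm{Var}_\pi(h)\ge V-\omega^2\Delta\ge v\omega^2/2$. Hence
$$\sup_J|r-1|\le\mathrm{TV}(r)=|\kappa|\omega\le2\Delta/v\le\tfrac12. \tag{9}$$
Consequently $\mathrm{TV}(\log r)$, $\mathrm{TV}(1/r)$, $\sup_J|1/r-1|$ and $\mathrm{dist}(\mu,w)$ are all $O(\Delta)$. Differentiating in $x$, we also have
$$(\log r)'=(\eta_0-\eta)hh_0,\qquad (h-h_0)'=(h+h_0-1)(\log r)'. \tag{10}$$

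*If $I$ has no stationary point,* then $\hat\epsilon=0$. For $\eta_0=0$ also $L=0$. For $\eta_0>0$, the sign of $f'$ is constant on $I$, so (9) applies at $\eta=\eta_0/2$ or at $\eta=2\eta_0$. At either value, (10) gives $|(\log r)'|\ge\eta_0h_0^2/2=|h_0'|/2$. Thus $\omega_0=O(\Delta)$, and $L=O(\Delta^2)$.

*Otherwise* (9) applies at $\eta=\hat\eta$. Since $|h+h_0-1|\le1$, (10) gives $\mathrm{TV}(h-h_0)=O(\Delta)$. Choose $\gamma_1$ so that $h-\gamma_1$ and $h_0-\gamma_0$ agree at $d_1$, and put $q_1=(h-\gamma_1)^2$. Factoring the difference of squares shows that $\mathrm{TV}(q_1-q_0)=O(\Delta)$. Stationarity gives $\hat\epsilon=2(\mu-w)[q_1]$, as in (8).

Let $g=(1/r-1)(q_0-\mu[q_0])$. By the product rule $\mathrm{TV}(g)=O(\Delta)$, and since $1/r$ is the density of $\pi$ with respect to $w$, we have $w[g]=(\pi-w)[q_0]$. Moreover $\mu[g]=0$. For $\eta_0>0$ this holds because $1/r$ is affine in $h_0$, by (7) with $\eta$ and $\eta_0$ exchanged. For $\eta_0=0$ it holds because $q_0=0$. Therefore
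$$\tfrac12(\hat\epsilon-L)=(\mu-w)[q_1-q_0]+(\pi-w)[q_0]=(\mu-w)[q_1-q_0-g].$$
By (5), the absolute value of the right side is at most $\mathrm{dist}(\mu,w)\,\mathrm{TV}(q_1-q_0-g)=O(\Delta^2)$. $\square$
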